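# Lipschitz correctors and computation of the effective Hamiltonian for the G-equation in smooth steady flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cell problem for the G-equation is shown to have a Lipschitz solution for every steady, periodic, incompressible, mean zero flow of class $C^{1,1}$. This holds in every dimension and at every flow intensity, although the Hamiltonian is not coercive where the flow is faster than the flame. For these flows the effective flame speed is Lipschitz stable under perturbations of the flow. If the flow is also $C^2$, the minimax method of Gomes and Oberman converges at first order on shape regular meshes. The proofs rest on a gradient estimate for a class of noncoercive convex Hamiltonians. Three dimensional examples show that $C^{1,1}$ cannot be replaced by $C^{1,\alpha}$ with $\alpha<1$, and that the Lipschitz constant can be exponentially large in the size of the flow.

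**Key words.** Hamilton–Jacobi, homogenization, G-equation, noncoercive Hamiltonian, error estimates

**AMS subject classifications.** 35B27, 35F21, 49L25, 65N15

## 1. Introduction

Let $V$ be a periodic vector field on $\mathbb R^n$ and let $s>0$. A front that is carried by $V$ and burns at normal speed $s$ is described by the G-equation $w_t+H(Dw,x)=0$, where

$$H(p,x)=s|p|+V(x)\cdot p. \tag{1}$$

For $P\in\mathbb R^n$ we look for a periodic viscosity solution $u$, called a *corrector*, of

$$H(P+Du,x)=\bar H(P). \tag{HB}$$

The effective Hamiltonian $\bar H(P)$ is the turbulent flame speed.

Gomes and Oberman [GO04] compute effective Hamiltonians by restricting the formula

$$\bar H(P)=\inf_{\phi\in C^1(\mathbb T^n)}\ \sup_x H(P+D\phi,x) \tag{2}$$

to piecewise linear functions on a mesh of size $h$. Flame propagation is one of their motivations, and their method does not require coercivity. Their error bound does depend on (HB): it is $O(h^{1/2})$ if there is a Lipschitz corrector, and $o(1)$ if there is only a continuous one. They also give noncoercive examples with no corrector.

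When $|V|<s$, the Hamiltonian (1) is coercive and Lipschitz correctors exist [LPV88]. Error estimates in the coercive setting were developed further in [ACC08, CCG08]. In turbulent combustion, however, $|V|$ is much larger than $s$, and the equation gives no pointwise bound on $Du$. Xin and Yu [XY10] and Cardaliaguet, Nolen, and Souganidis [CNS11] proved homogenization for incompressible flows in this regime by means of approximate correctors; see the survey [XYR24]. To our knowledge, neither the existence of a continuous corrector nor an algebraic convergence rate for a computed flame speed was known for general strong flows.

We prove both. Suppose that $V$ is steady, periodic, divergence free, and of class $C^{1,1}$, and that its mean $\bar V$ satisfies $|\bar V|<s$. Then, for every $P\neq0$:

1. Problem (HB) has a Lipschitz solution, and every continuous solution is Lipschitz (Theorem 2.6 and Corollary 2.7).
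2. If $V\in C^2$, the correctors also solve the cell problem of a coercive Finsler Hamiltonian, and the infimum in (2) is attained by a $C^{1,1}$ function (Theorem 3.2).
3. If $V\in C^2$, the minimax method has error $O(h)$ on shape regular meshes. The same holds for its fully discrete version (Theorem 3.3).

The results apply more generally to the Hamiltonians (3) below, provided the associated control system is controllable on the torus. The first then needs $\bar H(P)\ne0$, and the other two need $\bar H(P)>0$.

The mechanism is as follows. Where a solution is very steep, its optimal trajectories run almost tangent to its level sets. A suitable normal displacement of size $\eta$ frees an amount $\eta^2$ of the available control. Because the control set is round, this is enough to travel faster along the trajectory by a relative amount $\eta$. The total time saved is comparable to the logarithm of the gradient. It cannot exceed twice the local oscillation of the solution, so the gradient is bounded.

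The displacement is modeled on a classical variation of incomplete null geodesics into timelike curves [HE73, Proposition 6.4.4 and Lemma 8.5.5]. The relation between navigation in a strong wind and Lorentzian causality is developed in [CJS24]. What we add is the conversion of the freed control into a quantitative gain of time, which uses the steadiness of the flow. Roundness of control sets was used to prove regularity of minimum time functions in [CF06], under a local controllability condition that we do not assume.

### 1.1. Applications

In *combustion modeling* the flow is known only approximately. Gronwall's inequality compares trajectories of two flows at distance $\delta$ only for times of order $\log(1/\delta)$. For the flows above, Proposition 3.1 shows that the flame speed nevertheless changes by $O(\delta)$.

In *simulations* of flame speeds, as in [EMS95], one usually discretizes the differential equation. For the same flows, Proposition 3.4 gives an $O(h^{1/2})$ bound for monotone schemes, and the corresponding bound for the viscous G-equation.

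In *optimal navigation*, the first arrival time in a strong current can be discontinuous. Corollary 2.4 shows that, for $C^{1,1}$ currents with a uniform bound on the travel time between nearby points, it is Lipschitz beyond a fixed distance from the source. Periodicity is not needed for this.

## 2. Solvability of the cell problem

### 2.1. The control problem

We consider Hamiltonians

$$H(p,x)=s|p|+\max_{a\in\mathcal A}f(x,a)\cdot p, \tag{3}$$

where $s>0$, $\mathcal A$ is a compact metric space, and $f:\mathbb R^n\times\mathcal A\to\mathbb R^n$ is continuous. Unless stated otherwise, we assume that for some $\Lambda\ge1$

$$s+|f|\le\Lambda,\quad s^{-1}\le\Lambda,\quad |D_xf|\le\Lambda,\quad |D_xf(x,a)-D_xf(y,a)|\le\Lambda|x-y|. \tag{4}$$

This class contains (1) with $V\in C^{1,1}$. A positive periodic burning speed $\sigma\in C^{1,1}$ is included by taking $s=\min\sigma$ and $f=V+(\sigma-s)a$ with $|a|\le1$. By Carathéodory's theorem we may enlarge $\mathcal A$ so that each set $f(x,\mathcal A)$ is convex, without changing $H$ or $\Lambda$.

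A curve is *admissible* if

$$\dot\gamma=f(\gamma,a(t))+b(t),\qquad |b(t)|\le s,$$

for measurable controls $a$ and $b$. Admissible curves have speed at most $\Lambda$, and their uniform limits are admissible.

**Definition 2.1.** Let $\Omega\subset\mathbb R^n$ be open. A locally bounded, lower semicontinuous function $U$ is a *control solution* of $H(DU,x)=c$ in $\Omega$ if the following hold.

- **(S1)** $U(\gamma(t_1))-U(\gamma(t_0))\le c(t_1-t_0)$ for every admissible $\gamma:[t_0,t_1]\to\Omega$.
- **(S2)** If $0<\Lambda T<\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$, there is an admissible $\gamma:[-T,0]\to\Omega$ with $\gamma(0)=x$ for which equality holds in (S1).

A curve giving equality is called *calibrated*. By (S1), its subarcs are also calibrated.

We recall some standard facts [BCD97], which require only that $f$ be bounded and Lipschitz in $x$. The equation $w_t+H(Dw,x)=0$ has a comparison principle. Its viscosity solution with uniformly continuous initial value $w_0$ is

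$$w(x,t)=\min\{w_0(\gamma(-t)):\ \gamma\text{ admissible},\ \gamma(0)=x\}. \tag{5}$$

Hence a uniformly continuous function on $\mathbb R^n$ is a control solution if and only if it is a viscosity solution.

### 2.2. The gradient estimate

In this subsection $c\in\{1,-1\}$, and $U$ is a control solution of $H(DU,x)=c$ in $\Omega$ satisfying

$$|U(x)-U(y)|\le M\qquad\text{for }x,y\in\Omega,\ |x-y|\le1. \tag{6}$$

We assume neither periodicity nor continuity. Set

$$k=74\Lambda^3,\qquad B=e^{2kM}.$$

An *extremal* is a Lipschitz pair $(\gamma,p)$, with $p$ nowhere zero, such that for some control $a(t)$ and almost every $t$,

$$\dot\gamma=f(\gamma,a)+s\frac p{|p|},\qquad \dot p=-D_xf(\gamma,a)^Tp,\qquad p\cdot\dot\gamma=c. \tag{7}$$

The next lemma contains the main idea.

**Lemma 2.2.** *Let $(\gamma,p)$ be an extremal on $[t_0,t_1]$. Suppose that $\gamma$ is calibrated and that its closed $1$-neighborhood lies in $\Omega$. Let $\omega\in\{1,-1\}$, and let $\xi:[t_0,t_1]\to(0,1]$ satisfy*

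$$\dot\xi=\frac{\omega k}{|p|},$$

*with $\xi|p|=k/\Lambda$ at the endpoint where $\xi$ is smallest. Then*

$$\xi|p|\ge k/\Lambda\ \text{ on }[t_0,t_1],\qquad \max\xi\le B\min\xi .$$

*Proof.* 1. Put $e=p/|p|$ and $\chi=\frac d{dt}\log|p|$. By (7), $|\dot e|\le\Lambda$ and $|\chi|\le\Lambda$. The function $\rho=\xi|p|$ satisfies $\dot\rho=\omega k+\chi\rho$.

If $\omega=1$, then $\dot\rho\ge-\Lambda(\rho-k/\Lambda)$ and $\rho(t_0)=k/\Lambda$, so $\rho\ge k/\Lambda$. If $\omega=-1$, the same argument applies backward from $t_1$. This proves the first assertion.

Set $\eta=1/\rho$ and $y=\omega\eta e$. Then

$$|y|=\eta\le\frac\Lambda k\le\frac12,\qquad |\dot\eta|\le k\eta^2+\Lambda\eta\le2\Lambda\eta,\qquad |\dot y|\le3\Lambda\eta .$$

Since $p\cdot y=\omega/\xi$ and $\xi\le1$, we also have

$$\frac1{|p|}\frac d{dt}(p\cdot y)=-k\eta^2,\qquad \frac1{|p|}=\xi\eta\le\eta. \tag{8}$$

2. Traverse the curve $\gamma+y$ in a new time $\tilde t$, with $d\tilde t=(1-c\eta)\,dt$. Its velocity in the new time is $\dot\gamma+z$, where

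$$z=\dot y+\theta(\dot\gamma+\dot y),\qquad \theta=\frac{c\eta}{1-c\eta}.$$

Here $|\theta|\le2\eta\le1$, so $|z|\le8\Lambda\eta$.

We claim that this curve is admissible, with the control $a$ reparametrized accordingly. Write

$$\dot\gamma+z-f(\gamma+y,a)=se+\beta,\qquad \beta=z-\big(f(\gamma+y,a)-f(\gamma,a)\big).$$

We must show that $|se+\beta|\le s$. From $2s|se+\beta|\le s^2+|se+\beta|^2$ and (4),

$$|se+\beta|-s\le e\cdot\beta+\frac{|\beta|^2}{2s}\le e\cdot\big(z-D_xf(\gamma,a)y\big)+\Lambda|z|^2+2\Lambda^3|y|^2 .$$

The last two terms add up to at most $66\Lambda^3\eta^2$. By (7) and (8), the first term equals

$$\frac{p\cdot z+\dot p\cdot y}{|p|}=-k\eta^2+\frac{\theta c}{|p|}+\theta\,e\cdot\dot y\le(-k+2+6\Lambda)\eta^2 .$$

The claim follows from the choice of $k$.

3. The new curve has duration $t_1-t_0-c\int\eta\,dt$. Since $c^2=1$, (S1) gives

$$U\big((\gamma+y)(t_1)\big)-U\big((\gamma+y)(t_0)\big)\le c(t_1-t_0)-\int_{t_0}^{t_1}\eta\,dt .$$

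By calibration and (6), the left side is at least $c(t_1-t_0)-2M$. Thus $\int\eta\,dt\le2M$. Finally, $\frac d{dt}\log\xi=\omega k\eta$, so $\log(\max\xi/\min\xi)\le2kM$. ∎

We use two standard results to pass from this lemma to a gradient bound.

The first is a criterion for Lipschitz continuity. A vector $q$ is a *proximal subgradient* of $U$ at $x$ if $U(y)\ge U(x)+q\cdot(y-x)-C|y-x|^2$ for some $C$ and all $y$ near $x$. A real lower semicontinuous function on an open convex set is $L$-Lipschitz if all its proximal subgradients have norm at most $L$ [CLSW98, Chapter 1, Theorem 7.3].

The second is Pontryagin's maximum principle for autonomous systems [PBGM62]. Suppose that $\gamma$ maximizes a smooth function $\varphi$ of the final point among admissible curves with given initial point and duration. Let $p$ solve the linear equation in (7), with final value $D\varphi$. Then $p\cdot\dot\gamma=H(p,\gamma)$ almost everywhere, and $H(p,\gamma)$ is constant.

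**Theorem 2.3.** *Assume (4). Let $U$ be a control solution of $H(DU,x)=\pm1$ in $\Omega$ satisfying (6). Then $U$ is locally Lipschitz, with constant $74\Lambda^2B$, in the set*

$$\{x:\operatorname{dist}(x,\mathbb R^n\setminus\Omega)>4B^2\}.$$

*Proof.* Let $q$ be a proximal subgradient at a point $x$ of this set. Suppose that $|q|>kB/\Lambda=74\Lambda^2B$. We derive a contradiction.

1. Since $U$ is locally bounded, there is a quadratic polynomial $\varphi$ with $\varphi\le U$ on the closed ball of radius $4B^2$ about $x$, with $\varphi(x)=U(x)$ and $D\varphi(x)=q$. Put $T=2B^2/\Lambda$, and let $\gamma:[-T,0]\to\Omega$ be a calibrated curve ending at $x$.

Any admissible curve $\tilde\gamma$ on $[-T,0]$ starting at $\gamma(-T)$ stays in that ball. It satisfies

$$\varphi(\tilde\gamma(0))\le U(\tilde\gamma(0))\le U(\gamma(-T))+cT=\varphi(\gamma(0)).$$

The maximum principle therefore applies with $p(0)=q$. The function $p$ never vanishes, because it solves a linear equation. The maximum condition then forces $b=sp/|p|$.

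Apply (S1) to short curves leaving $x$ with constant controls. This gives $H(q,x)\le c$. On the other hand, for $0<t\le T$,

$$ct\le\varphi(x)-\varphi(\gamma(-t))\le\int_{-t}^0H(D\varphi(\gamma),\gamma)\,dt',$$

which gives $H(q,x)\ge c$. Hence $(\gamma,p)$ is an extremal.

2. For $t\in[-T,0]$ define

$$\xi(t)=\frac k{\Lambda|q|}+k\int_t^0\frac{dt'}{|p(t')|}.$$

Our assumption on $q$ says that $B\xi(0)<1$. If $\xi(t_0)=1$ for some $t_0$, Lemma 2.2 on $[t_0,0]$, with $\omega=-1$, would give $1\le B\xi(0)$. So $\xi<1$ throughout, and the lemma on $[-T,0]$ gives

$$\int_{-T}^0\frac{dt}{|p|}\le\frac B{\Lambda|q|}.$$

By the choice of $T$, there is $t_*\in[-T,0)$ with $|p(t_*)|\ge2B|q|$.

3. Apply the lemma on $[t_*,0]$, now with $\omega=1$, to

$$\zeta(t)=\frac k{\Lambda|p(t_*)|}+k\int_{t_*}^t\frac{dt'}{|p(t')|}.$$

This is allowed because $\zeta\le\xi(t_*)<1$. The two conclusions of the lemma give

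$$\frac k{\Lambda|q|}\le\zeta(0)\le B\zeta(t_*)\le\frac k{2\Lambda|q|},$$

a contradiction. ∎

**Corollary 2.4.** *Assume (4). Suppose that whenever $|x-y|\le1$, some admissible curve goes from $x$ to $y$ in time at most $M$. Then the first arrival time from a nonempty closed set $K$ is locally Lipschitz, with constant $74\Lambda^2B$, at distance greater than $4B^2$ from $K$.*

*Proof.* The arrival time is finite and satisfies (6). By compactness of admissible curves, it is lower semicontinuous and attained. It is therefore a control solution with $c=1$ in $\mathbb R^n\setminus K$. ∎

Travel time bounds of this kind are proved in [BIN18] for incompressible flows with vanishing mean drift.

### 2.3. Existence of correctors

From now on $f$ is $\mathbb Z^n$-periodic in $x$. Let $m(t)$ be the maximum of $P\cdot(\gamma(t)-\gamma(0))$ over admissible curves. This function is subadditive, and we define

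$$\bar H(P)=\lim_{t\to\infty}\frac{m(t)}t=\inf_{t>0}\frac{m(t)}t .$$

Clearly $|\bar H(P)|\le\Lambda|P|$. If $w$ is given by (5) with $w_0=P\cdot x$, then

$$m(t)=\max_x\,\big(P\cdot x-w(x,t)\big). \tag{9}$$

Thus $\bar H$ is the usual flame speed. By comparison, it is the only constant for which the cell problem can have a solution.

We call $H$ *controllable in time $\tau$* if every point of the torus can be reached from every other by an admissible curve of duration at most $\tau$. The following facts are well known (compare [CNS11, XY10]), and we include the short proof.

**Lemma 2.5.** *Suppose that $V=f(\cdot,a_0)$ is divergence free for some $a_0$, and let $\bar V$ be its mean. Then $H$ is controllable in some finite time, and*

$$\bar H(P)\ge s|P|+\bar V\cdot P .$$

*Proof.* Let $\Phi_t$ be the flow of $V$. Cover $\mathbb T^n$ by finitely many small open balls of diameter $\delta\le s/(2+\Lambda)$. By Poincaré recurrence, the $i$th ball contains points $x_i$ and $\Phi_{t_i}(x_i)$ with $t_i\ge1$.

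If $y$ is affine on $[0,t_i]$ and $|y|\le\delta$, then $\Phi_t(x_i)+y(t)$ is admissible, since $|\dot y|+\Lambda|y|\le s$. So any point of the $i$th ball can be joined to any other in time $t_i$. Because the torus is connected, $\tau=\sum t_i$ works.

For $P\neq 0$, the trajectories of the divergence free field $V+sP/|P|$ are admissible. Their displacement in time $t$, averaged over the starting point, is $t(\bar V+sP/|P|)$. This gives the inequality. ∎

**Theorem 2.6.** *Let $H$ be periodic, satisfy (3) and (4), and be controllable in time $\tau$. Suppose that $c=\bar H(P)\ne0$. Then (HB) has a Lipschitz viscosity solution. Moreover, for every continuous viscosity solution $u$, the function $P\cdot x+u$ is Lipschitz with constant*

$$L(P)=74\Lambda^2|c|\,\exp\Big(148\Lambda^3(1+2\Lambda\tau)\frac{|P|}{|c|}\Big). \tag{10}$$

*Proof.* Put $K=2\Lambda\tau|P|$.

1. Take a curve realizing $m(t)$, close it on the torus in time $t'\le\tau$, and repeat it periodically. This gives $m(t)-\Lambda\tau|P|\le c(t+t')$. Hence

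$$ct\le m(t)\le ct+K.$$

Let $W_t(x)=w(x,t)+ct$, with $w$ as in (9). Then $W_t(x)\ge P\cdot x-K$.

A curve realizing $m(t)$ can also be continued to any given $x$, modulo $\mathbb Z^n$, in some time $t'\le\tau$. This gives $W_{t+t'}(x)\le P\cdot x+K$. Therefore

$$U(x)=\liminf_{t\to\infty,\ y\to x}W_t(y)$$

is lower semicontinuous, and $U-P\cdot x$ is periodic and bounded.

2. We check that $U$ is a control solution at level $c$ in $\mathbb R^n$. By (5),

$$W_{t+T}(y)=\min_{\gamma(0)=y}W_t(\gamma(-T))+cT. \tag{11}$$

Fix $x$, and choose $t_j\to\infty$ and $y_j\to x$ with $W_{t_j}(y_j)\to U(x)$.

Suppose that an admissible curve goes from $x$ to $x'$ in time $T$. The same controls take $y_j$ to points $y_j'\to x'$. By (11), $W_{t_j+T}(y_j')\le W_{t_j}(y_j)+cT$, and (S1) follows.

Next choose admissible curves $\gamma_j$ ending at $y_j$ with

$$W_{t_j}(y_j)=W_{t_j-T}(\gamma_j(-T))+cT.$$

A subsequence converges to an admissible curve $\gamma$ ending at $x$, and $U(x)\ge U(\gamma(-T))+cT$. Together with (S1), this proves (S2).

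3. Let $U=P\cdot x+u$ be any control solution at level $c$ with $u$ periodic. By controllability and (S1), $u(y)-u(x)\le K$ for all $x,y$. Thus $U/|c|$ is a control solution at level $\pm1$ satisfying (6) with $M=(|P|+K)/|c|$. Theorem 2.3, with $\Omega=\mathbb R^n$, gives (10).

This applies to every continuous viscosity solution. It also applies to the function constructed in step 1, which is therefore Lipschitz and hence a viscosity solution. ∎

**Corollary 2.7.** *Let $V\in C^{1,1}(\mathbb T^n;\mathbb R^n)$ be divergence free, with $|\bar V|<s$. There is a constant $C$ such that, for every $P\ne0$, the cell problem for (1) has a solution, and every continuous solution is Lipschitz with $|P+Du|\le C|P|$.*

*Proof.* Lemma 2.5 gives controllability and $\bar H(P)\ge(s-|\bar V|)|P|$. ∎

## 3. Approximation of the effective Hamiltonian

### 3.1. Stability

**Proposition 3.1.** *Let $H$ and $\tilde H$ be periodic and of the form (3), with vector fields that need only be uniformly Lipschitz in $x$. Suppose that $|\tilde H-H|\le\delta|p|$, and that (HB) has a solution $u$ for which $P\cdot x+u$ is $L$-Lipschitz. Then the two effective Hamiltonians differ at $P$ by at most $L\delta$.*

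*Proof.* Let $c=\bar H(P)$. The functions $P\cdot x+u-(c\pm L\delta)t$ are, respectively, a subsolution and a supersolution of $w_t+\tilde H(Dw,x)=0$. Apply comparison and (9). ∎

No controllability or incompressibility is required of the perturbed flow.

For example, let $V\in C^{1,1}$ be divergence free with mean zero. Then the flame speed of $AV$ is a locally Lipschitz function of the intensity $A>0$. Indeed, for $A\in[A_0,A_1]$, admissible curves for the pair $(s/A_1,V)$ become admissible for $(s,AV)$ when run $A$ times faster. So $\tau$, and with it (10), is bounded uniformly on this interval.

### 3.2. Reduction to a coercive Hamiltonian

A Hamiltonian is *Tonelli* if it is $C^2$, superlinear in $p$, and has positive definite Hessian in $p$. We use Bernard's theorem [Be07]: if a Tonelli Hamiltonian on a compact manifold has a Lipschitz subsolution at some level, then it has a $C^{1,1}$ subsolution at that level.

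**Theorem 3.2.** *In the setting of Theorem 2.6, suppose that $c=\bar H(P)>0$ and that $H$ is $C^2$ on $\{p\ne0\}$.*

1. *There is a periodic $F\ge H$, positively homogeneous of degree one in $p$, such that every solution of (HB) solves $F(P+Du,x)=c$. For $p\neq0$, $F$ is positive and $C^2$, and $D_p^2(F^2)$ is positive definite.*
2. *There is a Tonelli Hamiltonian $G$ such that every solution of (HB) solves $G(P+Du,x)=c^2$.*
3. *Formula (2) holds, and its infimum is attained by a $C^{1,1}$ function.*

*For $C^2$ flows as in Corollary 2.7, one $F$ serves for all $P\neq0$.*

*Proof.* 1. Take $0<\kappa\le c/L(P)$. In the situation of Corollary 2.7, $\kappa$ can be chosen independent of $P$. Let $\mu$ be smooth and convex, with $\mu(t)=\kappa/2$ for $t\le0$ and $\mu(t)=t$ for $t\ge\kappa$. Define

$$F(p,x)=|p|\,\mu\big(H(p,x)/|p|\big),\qquad F(0,x)=0.$$

Then

$$\max(H,\kappa|p|/2)\le F\le\max(H,\kappa|p|). \tag{12}$$

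Every subgradient or supergradient $q$ of $P\cdot x+u$ satisfies $\kappa|q|\le c$. So (12) shows that $u$ solves $F(P+Du,x)=c$.

With $t=H/|p|$, differentiation gives

$$D_p^2F=\mu'D_p^2H+(\mu-t\mu')D^2|p|+|p|\mu''D_pt\otimes D_pt\ \ge\ (s\mu'+\mu-t\mu')\,D^2|p|.$$

Both $\mu'$ and $\mu-t\mu'$ are nonnegative, and they do not vanish together. Hence $D_p^2F$ is nonnegative, with kernel $\mathbb Rp$. Since $D_pF\cdot p=F>0$, the Hessian of $F^2$ is positive definite.

2. It remains to smooth $F^2$ near $p=0$. Put $Q=c^2/4+\kappa^2|p|^2/16$. Let $\nu$ be smooth and convex, with $\nu(t)=\max(t,0)$ for $|t|\ge c^2/8$, and set

$$G=Q+\nu(F^2-Q).$$

Near $p=0$ we have $G=Q$. Elsewhere,

$$D_p^2G\ge\nu'D_p^2(F^2)+(1-\nu')D^2Q>0.$$

Also $G\ge\max(F^2,Q)$, so $G$ is Tonelli.

By (12), $Q\le(c^2+F^2)/4$, so $G=F^2$ wherever $F\ge c$. By convexity, $G\le c^2$ wherever $F\le c$. This proves the second assertion.

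3. Bernard's theorem, applied to $G(P+\cdot,x)$, gives $\phi\in C^{1,1}(\mathbb T^n)$ with $G(P+D\phi,x)\le c^2$. Therefore

$$H(P+D\phi,x)\le F(P+D\phi,x)\le c .$$

Conversely, for any $\psi\in C^1(\mathbb T^n)$, we have $H(P+D\psi,x)\ge c$ at a minimum point of $u-\psi$. ∎

Under these hypotheses, the correctors are thus weak KAM solutions of a Tonelli Hamiltonian, to which classical Aubry–Mather theory applies.

### 3.3. Error estimates

Let $\mathcal T_h$ be a shape regular family of triangulations of $\mathbb T^n$, with cells of diameter at most $h$. Let $X_h$ be the space of continuous piecewise linear functions, and choose a point $x_T$ in each cell $T$. The minimax approximation and its fully discrete version are

$$\bar H_h(P)=\inf_{\phi\in X_h}\operatorname*{ess\,sup}_xH(P+D\phi,x),\qquad \hat H_h(P)=\inf_{\phi\in X_h}\max_{T}H(P+D\phi|_T,x_T).$$

For (1), the second problem is a second order cone program. It needs a separate estimate. Freezing $x$ causes an error proportional to $h|P+D\phi|$, and without coercivity the discrete gradients have no evident bound.

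**Theorem 3.3.** *Assume the hypotheses of Theorem 2.6, and let $\Lambda h\le s$. There is a constant $C$, depending on $H$, $P$, and the shape regularity, such that*

$$0\le\bar H_h(P)-\bar H(P)\le Ch^{1/2},\qquad -\Lambda L(P)h\le\hat H_h(P)-\bar H(P)\le Ch^{1/2}.$$

*If in addition $\bar H(P)>0$ and $H$ is $C^2$ on $\{p\ne0\}$, both upper bounds improve to $Ch$. In particular, both methods have error $O(h)$ for (1) whenever $V\in C^2$ is divergence free and $|\bar V|<s$.*

*Proof.* Let $u$ be a Lipschitz corrector and let $c=\bar H(P)$.

For the lower bounds, take $\phi\in X_h$ and put $\lambda=\max_TH(P+D\phi|_T,x_T)$. With $\delta=\Lambda h$,

$$H(P+D\phi,x)-\delta|P+D\phi|\le\lambda\quad\text{a.e.}$$

The left side is convex in the gradient because $\delta\le s$. So the mollification $\phi_\epsilon$ satisfies the same inequality everywhere, up to an error that tends to zero with $\epsilon$.

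At a minimum point of $u-\phi_\epsilon$ we have $H(P+D\phi_\epsilon,x)\ge c$ and $|P+D\phi_\epsilon|\le L(P)$. Hence $\lambda\ge c-\delta L(P)$. The same argument with $\delta=0$ gives $\bar H_h(P)\ge c$.

For the upper bounds we interpolate, as in [GO04]. The mollification $u_\epsilon$ satisfies

$$H(P+Du_\epsilon,x)\le c+C\epsilon,\qquad |D^2u_\epsilon|\le C/\epsilon.$$

On each cell, the gradient of its nodal interpolant differs from $Du_\epsilon$ by at most $Ch/\epsilon$. Since $H$ is $\Lambda$-Lipschitz in $p$, both discrete values are at most $c+C(\epsilon+h/\epsilon)$. Take $\epsilon=h^{1/2}$.

Under the additional hypotheses, interpolate instead the $C^{1,1}$ function of Theorem 3.2. The gradient error is then $O(h)$. ∎

Once a Lipschitz corrector is available, the doubling argument of Crandall and Lions [CL84] handles methods based on the differential equation.

Let $g(p^-,p^+,x)$ be periodic in $x$ and uniformly Lipschitz in $p^\pm$. Suppose that it is nondecreasing in each component of $p^-$, nonincreasing in each component of $p^+$, and satisfies $g(p,p,x)=H(p,x)$. For a periodic function $w$ on $h\mathbb Z^n$, with $1/h\in\mathbb N$, write

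$$g[w]=g(P+D^-w,P+D^+w,x),$$

where $D^\pm$ are the one-sided difference quotients.

**Proposition 3.4.** *Assume the hypotheses of Theorem 2.6. The following hold with $C$ independent of $w$, $h$, and $d$.*

1. *Every periodic grid function $w$ satisfies*
$$\min g[w]-Ch^{1/2}\le\bar H(P)\le\max g[w]+Ch^{1/2}.$$
2. *If $d>0$ and $w\in C^2(\mathbb T^n)$ solves $-d\Delta w+H(P+Dw,x)=\lambda$, then $|\lambda-\bar H(P)|\le Cd^{1/2}$.*

*Proof.* Minimize $u(y)+|x-y|^2/(2\epsilon)-w(x)$ over $y\in\mathbb R^n$ and $x$ in the domain of $w$. At a minimum, $r=(x-y)/\epsilon$ is a subgradient of $u$ at $y$. Thus $|r|\le C$ and $H(P+r,x)\ge\bar H(P)-C\epsilon$.

In the first case, $D_i^+w(x)\le r_i+h/(2\epsilon)$ and $D_i^-w(x)\ge r_i-h/(2\epsilon)$. Hence $g[w](x)\ge\bar H(P)-C\epsilon-Ch/\epsilon$.

In the second case, $Dw(x)=r$ and $\Delta w(x)\le n/\epsilon$. Hence $\lambda\ge\bar H(P)-C\epsilon-nd/\epsilon$.

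Choose $\epsilon=h^{1/2}$ or $\epsilon=d^{1/2}$. The opposite inequalities follow by maximizing $u(y)-|x-y|^2/(2\epsilon)-w(x)$. ∎

## 4. Examples

The examples in this section are incompressible flows for (1) with $s=1$. They test the hypotheses of Theorem 2.6.

### 4.1. Rough flows and strong flows

Fix $0<\alpha\le1$ and write $x=(x',x_3)\in\mathbb T^2\times\mathbb T$. Choose a periodic function $\psi(x')$, smooth away from the origin, with

$$\psi=x_2\big(1+|x'|^{1+\alpha}\big)\qquad\text{for }|x'|\le1/4.$$

The field $v=(\partial_2\psi,-\partial_1\psi)$ is $C^{1,\alpha}$, and it is smooth if $\alpha=1$. It satisfies $v(0)=(1,0)$, and $v_1\ge1+|x_1|^{1+\alpha}$ for $|x'|\le1/4$.

Let $\beta(x')\ge0$ be smooth and periodic, with $\beta(0)=0$ and $\beta=1$ outside the disc $|x'|<1/8$. Let $\bar\beta$ be its mean, and set

$$V_A=\big(v,\ A(\bar\beta-\beta)\big),\qquad P=e_3.$$

This flow is divergence free and has mean zero.

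**Proposition 4.1.** *The following hold for all sufficiently large $A$.*

1. *If $\alpha<1$, then (HB) has no Lipschitz solution, and the flame speed is not a Lipschitz function of $s$ at $s=1$.*
2. *If $\alpha=1$, every solution satisfies $\|P+Du\|_\infty\ge e^{A/C}$, with $C$ independent of $A$.*

*Proof.* Write $\bar H^{(s)}$ for the flame speed in the direction $e_3$ when the burning speed is $s$. For $s\ge1$, the control $b=(-1,0,\sqrt{s^2-1})$ keeps a trajectory on the line $x'=0$. Thus

$$\bar H^{(s)}\ge A\bar\beta+\sqrt{s^2-1}. \tag{13}$$

Let $0\le\chi\le1$ be a smooth cutoff supported in $|x'|<1/4$ and equal to $1$ for $|x'|\le1/8$. For $\epsilon>0$ put

$$r(t)=\big(|t|^{1+\alpha}+\epsilon^2\big)^{1/2},\qquad \phi=-\chi(x')\int_0^{x_1}\frac{dt}{r(t)},\qquad I_\epsilon=\int_0^{1/4}\frac{dt}{r(t)}.$$

For $|x'|\le1/8$, with $r=r(x_1)$,

$$|e_3+D\phi|+v\cdot D_{x'}\phi\le\frac1r+\frac r2-\frac{1+|x_1|^{1+\alpha}}r\le\frac\epsilon2 .$$

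Elsewhere the left side is at most $1+C_0I_\epsilon$, because $v_1\ge1$ on the support of $\chi$. Here $C_0$ does not depend on $\epsilon$ or $A$.

If $A\ge1+C_0I_\epsilon$, it follows that $H(e_3+D\phi,x)\le A\bar\beta+\epsilon/2$ everywhere. Integrating along admissible curves gives

$$\bar H^{(1)}\le A\bar\beta+\epsilon/2. \tag{14}$$

Suppose that (14) holds and that there is a corrector with $\|P+Du\|_\infty=L$. Apply Proposition 3.1 with the perturbed burning speed $\sqrt{1+\epsilon^2}\le1+\epsilon^2/2$. By (13) and (14), $\epsilon/2\le L\epsilon^2/2$. That is, $L\ge1/\epsilon$.

If $\alpha<1$, then $\sup_\epsilon I_\epsilon<\infty$. For large $A$, (14) therefore holds for every $\epsilon$, and no finite $L$ exists. Moreover $\bar H^{(1)}=A\bar\beta$, so (13) rules out Lipschitz dependence on $s$.

If $\alpha=1$, then $I_\epsilon\le\log(1/\epsilon)$ for small $\epsilon$, and we take $\epsilon=e^{-(A-1)/C_0}$. ∎

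Thus $C^{1,1}$ is the optimal hypothesis in the Hölder scale, and (10) cannot be replaced by a bound polynomial in the $C^{1,1}$ norm of the flow.

### 4.2. Nonexistence at zero speed

Let $n=2$ and $\psi=\sin2\pi x_1\sin2\pi x_2$, and take

$$V=(-\partial_2\psi,\ \partial_1\psi-1),\qquad P=e_2 .$$

This flow is smooth and divergence free, with $|\bar V|=s$. Admissible curves satisfy $\dot x_2\le2\pi|\sin2\pi x_2|$, so they cannot cross the lines $x_2\in\mathbb Z$ upward. Together with Lemma 2.5, this gives $\bar H(e_2)=0$.

There is not even a Lipschitz subsolution. Suppose that $U=x_2+u$, with $u$ periodic and Lipschitz, satisfies $|DU|+V\cdot DU\le0$ almost everywhere. Since $\int V\cdot DU=-1$, we obtain

$$\int_{\mathbb T^2}|DU|\le1=\int_{\mathbb T^2}\partial_2U .$$

Hence $DU=|DU|e_2$, and the differential inequality is an equality almost everywhere. It then reads $|DU|\,\partial_1\psi=0$. So $DU=0$ almost everywhere, which is impossible.

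The condition $\bar H(P)\ne0$ in Theorem 2.6 is therefore needed, as is the strict inequality $|\bar V|<s$ in Corollary 2.7.

Steadiness is needed as well. The flow $V(x-te_2)+e_2$ is smooth, incompressible, time-periodic, and has mean zero. Its flame speed in the direction $e_2$ is $1$. A Lipschitz space-time periodic corrector for it would give, after a change of frame and an average in time, the subsolution just excluded.
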